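\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\wO}{\widetilde{O}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

\title{Quantum speedup of nested expectations without nested algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nested expectation is the mean of a non-linear function of a conditional mean. Blanchet, Hamoudi, Szegedy and Wang proved that a quantum computer can estimate it to accuracy $\eps$ at cost $\wO(1/\eps)$ when the function is Lipschitz. Their proof runs an optimal quantum mean estimator inside another one, at every level of a multilevel scheme. We give a two-page proof with no multilevel decomposition and no inner estimator, whose only quantum prerequisite is phase estimation. It rests on two observations. Grover's operator with complex phases, given one extra reflection, can divide by a conditional mean. A Lipschitz function is close to an average of such ratios. The proof also lowers the cost to $O(\eps^{-1}\log(1/\eps))$.
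\end{abstract}

\section{Introduction}

Averaging independent samples determines a mean to accuracy $\eps$ after $O(1/\eps^2)$ draws. A quantum computer that has the code of the sampler needs only $O(1/\eps)$ calls to it \citep{KO}; see \citet{Mon} for an earlier bound with extra logarithms. This paper concerns the same speedup for a \emph{non-linear} functional of the distribution, and shows that it can be proved directly from phase estimation.

\subsection{Nested expectation}

Let $(X,Y)$ be a random pair, and let $\phi(x,y)$ and $g(x,z)$ be real functions. The \textbf{nested expectation} is
\begin{equation}\label{eq:target}
\mu:=\E[g(X,\gamma(X))],\qquad\text{where}\quad \gamma(x):=\E[\phi(X,Y)\mid X=x].
\end{equation}
Such quantities arise in experiment design and option pricing. For Lipschitz $g$, classical multilevel Monte Carlo (MLMC) estimates $\mu$ at cost $\wO(\eps^{-2})$ \citep{Giles}, where $\wO$ suppresses logarithmic factors.

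\citet{BHSW} reached $\wO(\eps^{-1})$ with a \emph{quantum-inside-quantum} MLMC algorithm. Their method has since been extended to repeated nesting \citep{SWB}, derivative pricing \citep{LWLL} and stochastic games \citep{Raat}. These works keep both the levels and the nested quantum estimators, and we know of no earlier proof that avoids them.

\subsection{Our contribution}

We give a simpler proof of the main theorem of \citet[Theorem 3.2]{BHSW}, under the same assumptions. The conditional mean $\gamma(X)$ is never estimated. We write down a unitary that costs $O(1)$ to apply and exhibit an approximate eigenvector. Its eigenvalue reveals the error of a given guess for $\mu$, and the guess is then corrected classically.

This removes the coupled level differences, the clipping and mean-squared error analysis of the inner estimates, and the coherent execution of one quantum estimator inside another. It also removes the mean estimation theorem of \citet{KO}, on which the earlier proofs rest. Table~\ref{tab} compares the arguments.

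\begin{table}[ht]
\centering\small
\caption{Proofs of the quantum speedup for \eqref{eq:target}, with all parameters but $\eps$ fixed. The exponent $4$ comes from tracking the logarithms in the original proof.}\label{tab}
\medskip
\begin{tabular}{|l|l|l|l|}
\hline
Proof & Quantum result assumed & Structure & Cost\\ \hline
\citet{BHSW} & optimal mean estimation & multilevel, nested & $O(\eps^{-1}\log^4(1/\eps))$\\
\citet{SWB} & optimal mean estimation & multilevel, nested & $\wO(\eps^{-1})$\\
This paper & phase estimation & one Grover-type operator & $O(\eps^{-1}\log(1/\eps))$\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:back} reviews earlier methods and the standard facts we use. Section~\ref{sec:main} states the theorem and the algorithm. Sections~\ref{sec:app} and~\ref{sec:lim} discuss applications and limitations. Appendix~\ref{sec:proofs} contains all the proofs.

\section{Quantum-accelerated Monte Carlo}\label{sec:back}

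\subsection{Earlier methods}

\citet{BHSW} estimate $\gamma(X)$ by a quantum subroutine with root-mean-square error $O(2^{-l})$ and cost $\wO(2^l)$. If $\widehat\gamma_l$ is its output, then $g(X,\widehat\gamma_l)-g(X,\widehat\gamma_{l-1})$ has variance $O(4^{-l})$. A second quantum estimator finds the mean of each difference, and the results are summed over $l$.

Both estimators are those of \citet{KO}, whose work is the closest to ours in technique. To estimate the mean of a random variable $c$, they apply phase estimation to Grover's operator with the complex phases $(1-ic)/(1+ic)$. \citet{Tang} gives another analysis of Grover's operator with general phases. Our operator generalizes that of Kothari and O'Donnell, and we borrow their device of allowing larger failure probabilities in the more expensive rounds. Repeatedly subtracting the current estimate of a mean goes back to \citet{Grover}.

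Two further ideas come from elsewhere. The rational approximation of the sign function that we use is that of \citet{KL} and \citet{Neu}. Analyzing a unitary through one explicit vector, whose squared norm plays the role of an average cost, is the method of span programs and transducers \citep{BJY}. In particular, \citet{BJ} compare a probability with a threshold at a cost inverse to their distance, which guided the construction below. We need none of these results as a black box.

\subsection{Phase estimation and the median trick}

\begin{theorem}[Phase estimation; \citealp{Kit}; {\citealp[Section 5.2]{NC}}]\label{thm:pe}
Let $U=\sum_\lambda\lambda\Pi_\lambda$ be the spectral decomposition of a unitary, let $\psi$ be a unit vector, and let $0<\eta\le1$. From one copy of $\psi$ and $O(1/\eta)$ controlled applications of $U$, one can produce a complex number $\widehat\lambda$ distributed as follows. An eigenvalue $\lambda$ is drawn with probability $\|\Pi_\lambda\psi\|^2$, and given $\lambda$ we have $|\widehat\lambda-\lambda|\le\eta$ with probability at least $7/8$.
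\end{theorem}

We also use the \emph{median trick}, a case of Hoeffding's inequality. If $n$ independent estimates each lie in a given interval with probability at least $3/4$, then their median misses it with probability at most $\exp(-n/8)$.

\section{Main Algorithm}\label{sec:main}

We work under the five assumptions of \citet{BHSW}, with known constants $K,V,S>0$.
\begin{enumerate}
\item For each $x$, the function $g(x,\cdot)$ is $K$-Lipschitz.
\item For each $x$, we have $\E[\phi(X,Y)^2\mid X=x]\le V$.
\item $\Var[g(X,\gamma(X))]\le S$.
\item An evaluation of $\phi$ or $g$ costs one unit.
\item We have the code of a sampler for $X$ and of a sampler for $Y$ given $X=x$. A run of either costs one unit.
\end{enumerate}
As in that paper, the code is compiled into quantum circuits, which may be inverted and controlled. In particular, the sample spaces are finite.

\begin{theorem}\label{thm:main}
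Under Assumptions 1--5, put $\sigma:=\sqrt S+K\sqrt V$. For $0<\eps\le\sigma$ and $0<\delta<1/2$, there is a quantum algorithm that estimates $\mu$ within $\eps$, with probability at least $1-\delta$, at cost
\[
O\Big(\frac\sigma\eps\,\log\frac{2\sigma}\eps\,\log\frac1\delta\Big).
\]
\end{theorem}

For $\eps>\sigma$, one runs the algorithm with accuracy $\sigma$. The original bound $\wO(K\sqrt{SV}\log(1/\delta)/\eps)$ follows because $\sigma\le2K\sqrt{SV}$ when $S,K^2V\ge1$. That convention is implicit in the original statement. For general parameters its proof gives the factor $(1+\sqrt S)(1+K\sqrt V)$, which always exceeds $\sigma$.\footnote{Some such convention is necessary. If $X$ is constant and $g(x,z)=z$, then $S$ may be arbitrarily small, yet the problem is ordinary mean estimation.}

Replace $\phi$ by $\phi/(2\sqrt V)$, $g(x,z)$ by $g(x,2\sqrt Vz)/(2\sigma)$, and $\eps$ by $\eps/(2\sigma)$. From now on we may then assume
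\begin{equation}\label{eq:norm}
K=1,\qquad V=S=\tfrac14,\qquad \eps\le\tfrac12,\qquad\text{and hence}\qquad|\gamma(x)|\le\tfrac12 .
\end{equation}

\subsection{Roadmap}

\textbf{Which non-linear problems are easy?} Dividing by a conditional mean turns out to cost one extra reflection. We allow the denominator to be a $2\times2$ matrix, so that it can stay invertible when a scalar would pass through zero. Write $e:=(1,0)^{\mathsf T}$.

\begin{definition}
A \emph{ratio problem} consists of a random pair $(T,Y)$, a real number $c=c(T)$, and a real symmetric $2\times2$ matrix $\Phi=\Phi(T,Y)$, such that $\Phi$ and $\Gamma:=\E[\Phi\mid T]$ are always invertible. Sampling $T$, sampling $Y$ given $T$, and evaluating $c$ and $\Phi$ must each cost $O(1)$. With $f:=\Gamma^{-1}e$, its \emph{value} and \emph{weight} are
\[
\nu:=\E[c\,e^{\mathsf T}f],\qquad W:=\E\big[\,|(\Phi-\Gamma)f|^2+c^2|f|^2\,\big].
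\]
\end{definition}

When $\Phi=I$, the value and weight are the mean and second moment of $c$.

\medskip\noindent
\textbf{Why are ratios enough?} Up to an additive constant, a Lipschitz function of $\gamma$ is an average of bounded multiples of $\sgn(\gamma-s)$ over a uniform threshold $s$. Outside a window of width about $\eps$, this sign is close to an average of ratios with weight $O(1/|\gamma-s|)$. Averaging over $s$ leaves a weight of only $O(\log(1/\eps))$.

\subsection{Our algorithm}

Given a ratio problem, consider the $\mathbb C^2$-valued functions of $(T,Y)$, with inner product $\langle\psi,\psi'\rangle=\E[\psi^*\psi']$. The constant function $e$ is a unit vector. Define
\begin{equation}\label{eq:U}
U:=(2P_0-I)(2P_1-I)\,C,
\end{equation}
where
\[
P_0\psi:=\langle e,\psi\rangle e,\qquad P_1\psi:=\E[\psi\mid T],\qquad C\psi:=(\Phi-ic)(\Phi+ic)^{-1}\psi .
\]
Here $P_0$ and $P_1$ are orthogonal projections, and $C$ is unitary because $\Phi$ is real, symmetric and invertible.

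\begin{lemma}\label{lem:ratio}
Suppose $W\le1/400$. Apply Theorem~\ref{thm:pe} to $U$ and $e$ with accuracy $\eta$, and put $\widehat\nu:=-\frac12\operatorname{Im}\widehat\lambda$. This costs $O(1/\eta)$, and $|\widehat\nu-\nu|\le|\nu|/4+\eta$ with probability at least $3/4$.
\end{lemma}

We now turn \eqref{eq:target} into a ratio problem. For an integer $N\ge1$, set
\[
s_j:=\frac jN-\frac12,\qquad u_k:=\sin\frac{(2k-1)\pi}{4N},\qquad h(x):=\frac{g(x,-\frac12)+g(x,\frac12)}2 .
\]
Draw $j$ and $k$ uniformly from $\{1,\dots,N\}$, independently of each other and of $(X,Y)$. With $T:=(X,j,k)$ and $b:=\phi(X,Y)-s_j$, take
\begin{equation}\label{eq:inst}
c:=\frac N2\big(g(X,s_j)-g(X,s_{j-1})\big),\qquad
\Phi:=\begin{pmatrix}(1-u_k^2)\,b&u_k\\u_k&-b\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:lip}
Equation \eqref{eq:inst} defines a ratio problem of weight at most $6+2\ln N$. If $\nu_N$ is its value, then $\mu_N:=\E[h(X)]+\nu_N$ satisfies $|\mu_N-\mu|\le4/N$.
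\end{lemma}

To reduce the weight to $1/400$, we mix in the zero problem. Put $p:=1/(400(19+2\ln N))$. For a guess $m\in\mathbb R$, let $\mathcal M(m)$ be the ratio problem in which
\[
(c,\Phi)=\begin{cases}
\text{the pair \eqref{eq:inst}}&\text{with probability }p,\\
(h(X)-m,\ I)&\text{with probability }p,\\
(0,\ I)&\text{otherwise.}
\end{cases}
\]
The case is chosen independently and recorded in $T$. The value of $\mathcal M(m)$ is $p(\mu_N-m)$.

\begin{algorithm}[ht]
\caption{Nested expectation by phase estimation, under the normalization \eqref{eq:norm}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $N=\lceil8/\eps\rceil$, $R=\lceil\log_2(4/\eps)\rceil$, and $n_r=\lceil8\ln(2^{R-r+1}/\delta)\rceil$ for $0\le r\le R$.
\STATE Let $m_0$ be the median of $n_0$ classical samples of $h(X)$.
\FOR{$r=1$ to $R$}
\STATE Run Lemma~\ref{lem:ratio} on $\mathcal M(m_{r-1})$ with $\eta=p2^{-r}$, independently $n_r$ times.
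\STATE Let $m_r$ be the median of the resulting numbers $m_{r-1}+\widehat\nu/p$.
\ENDFOR
\STATE \textbf{Output:} $m_R$.
\end{algorithmic}
\end{algorithm}

\paragraph{Proof sketch:} The first guess is within $2$ of $\mu_N$. By Lemma~\ref{lem:ratio}, each round halves the error bound. The costs grow geometrically, so the last round dominates. Appendix~\ref{sec:final} gives the details.

\paragraph{Optimality:} The choice $g(x,z)=z$ gives ordinary mean estimation, which requires $\Omega(1/\eps)$ queries \citep{NW}. The dependence on $\eps$ is therefore within one logarithm of the best possible.

\section{Applications}\label{sec:app}

We specialize Theorem~\ref{thm:main} to two examples from \citet{BHSW}, with $\delta$ constant.

\medskip\noindent
\textbf{Bayesian experiment design:} Here $\phi$ is a likelihood with values in $[\kappa,1]$, and we may take $g(x,z)=\ln\max\{z,\kappa\}$. Then $\sigma\le\ln(1/\kappa)+1/\kappa\le2/\kappa$, and the cost is $O\big(\frac1{\kappa\eps}\log\frac4{\kappa\eps}\big)$.

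\medskip\noindent
\textbf{Compound options:} A call on a call with strike $q\ge0$ has $g(x,z)=\max\{z-q,0\}$. Suppose the inner payoff, which may be unbounded, has conditional second moment at most $V$. Then $K=1$ and $S=V$ are admissible, and the cost is $O\big(\frac{\sqrt V}\eps\log\frac{4\sqrt V}\eps\big)$.

\section{Limitations and Future directions}\label{sec:lim}

Like the theorem it reproves, Theorem~\ref{thm:main} treats one nesting and bounds the error with high probability. It does not recover the mean-squared error bounds of \citet{SWB} for repeated nesting. The multilevel method also has the advantage of working with any black-box mean estimator.

Two questions remain. Can repeated nesting be handled by adding one reflection for each conditional expectation? And is the remaining logarithm, which comes from a harmonic sum in Lemma~\ref{lem:lip}, necessary?

\begin{thebibliography}{99}\small
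\bibitem[Belovs and Jeffery(2025)]{BJ} A.~Belovs and S.~Jeffery. Space-efficient quantum error reduction without log factors. arXiv:2502.09249, 2025.
\bibitem[Belovs et~al.(2024)]{BJY} A.~Belovs, S.~Jeffery and D.~Yolcu. Taming quantum time complexity. \emph{Quantum} 8, 1444, 2024.
\bibitem[Blanchet et~al.(2025)]{BHSW} J.~Blanchet, Y.~Hamoudi, M.~Szegedy and G.~Wang. Quantum speedup of non-linear Monte Carlo problems. \emph{NeurIPS}, 2025. arXiv:2502.05094.
\bibitem[Giles(2015)]{Giles} M.~B. Giles. Multilevel Monte Carlo methods. \emph{Acta Numerica} 24, 259--328, 2015.
\bibitem[Grover(1998)]{Grover} L.~K. Grover. A framework for fast quantum mechanical algorithms. \emph{STOC}, 1998. arXiv:quant-ph/9711043.
\bibitem[Kenney and Laub(1994)]{KL} C.~S. Kenney and A.~J. Laub. A hyperbolic tangent identity and the geometry of Pad\'e sign function iterations. \emph{Numerical Algorithms} 7, 111--128, 1994.
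\bibitem[Kitaev(1995)]{Kit} A.~Yu. Kitaev. Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026, 1995.
\bibitem[Kothari and O'Donnell(2023)]{KO} R.~Kothari and R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. \emph{SODA}, 2023. arXiv:2208.07544.
\bibitem[Li et~al.(2026)]{LWLL} X.~Li, Y.~Wang, R.~Lu, Z.~Liu and J.-P. Liu. Quantum derivative pricing for SPDEs via BDSDE representation. arXiv:2606.31076, 2026.
\bibitem[Montanaro(2015)]{Mon} A.~Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proc. R. Soc. A} 471, 20150301, 2015.
\bibitem[Nayak and Wu(1999)]{NW} A.~Nayak and F.~Wu. The quantum query complexity of approximating the median and related statistics. \emph{STOC}, 1999.
\bibitem[Neuberger(1998)]{Neu} H.~Neuberger. A practical implementation of the overlap Dirac operator. \emph{Phys. Rev. Lett.} 81, 4060, 1998. arXiv:hep-lat/9806025.
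\bibitem[Nielsen and Chuang(2000)]{NC} M.~A. Nielsen and I.~L. Chuang. \emph{Quantum Computation and Quantum Information}. Cambridge University Press, 2000.
\bibitem[Raat et~al.(2026)]{Raat} M.~Raat, M.~Incerti-Medici, J.~R. Wootton, E.~van Nieuwenburg and D.~Bultrini. How fast can a parent estimate the value of their children? A quantum algorithm for stochastic games. arXiv:2609.35511, 2026.
\bibitem[Sun et~al.(2026)]{SWB} Y.~Sun, G.~Wang and J.~Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.
\bibitem[Tang(2025)]{Tang} L.~Tang. More-efficient quantum multivariate mean value estimator from generalized Grover operator. arXiv:2504.06940, 2025.
\end{thebibliography}

\appendix
\section{Proofs for the Main Algorithm}\label{sec:proofs}

\subsection{Analysis of the unitary}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
\textbf{Cost.} Represent a function $\psi$ isometrically by the vector
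\[
\sum_{t,y}\sqrt{\Pr[T=t,Y=y]}\;|t\rangle|y\rangle\otimes\psi(t,y),
\]
where the first two registers include the work tapes of the samplers and the third is one qubit. Running both samplers on the zero state prepares $e$. To apply $2P_0-I$, undo both samplers, reflect about the zero state, and redo them. To apply $2P_1-I$, do the same with the sampler and register of $Y$ alone. To apply $C$, compute $(c,\Phi)$, apply the corresponding gate to the last qubit, and uncompute. Thus a controlled $U$ costs $O(1)$.

\medskip\noindent
\textbf{Error.} Let $\xi:=(\Phi+ic)f$. Since $c$ and $f$ are real functions of $T$ and $\Gamma f=e$, we have $\|\xi-e\|^2=W$ and $\langle e,\xi\rangle=1+i\nu$. Moreover $C\xi=(\Phi-ic)f$, so
\[
(2P_1-I)C\xi=2(\Gamma-ic)f-(\Phi-ic)f=2e-\xi .
\]
Applying $2P_0-I$ gives $U\xi=\xi-2i\nu e$. With $z:=1-2i\nu$, this reads
\begin{equation}\label{eq:eig}
(U-z)\xi=2i\nu(\xi-e).
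\end{equation}

Let $\Pi$ project onto the eigenspaces of $U$ with $|\lambda-z|>|\nu|/2$. If $\nu\ne0$, then \eqref{eq:eig} gives $\frac{|\nu|}2\|\Pi\xi\|\le2|\nu|\sqrt W$. If $\nu=0$, it gives $\Pi\xi=0$. In both cases
\[
\|\Pi e\|\le\|\Pi\xi\|+\|\xi-e\|\le5\sqrt W\le\tfrac14 .
\]
By Theorem~\ref{thm:pe}, we have $|\widehat\lambda-z|\le|\nu|/2+\eta$ with probability at least $1-\frac1{16}-\frac18>\frac34$. Taking imaginary parts proves the claim.\footnote{The cost counts the calls in Assumptions 4 and 5. The other work per step is polynomial in the register lengths and $\log(1/\eta)$. Indeed, it suffices to implement each step within a small constant multiple of $\eta$, since the gap between $13/16$ and $3/4$ absorbs the total error.}
\end{proof}

\subsection{Analysis of the ratio representation}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Put $D_k(a):=(1-u_k^2)a^2+u_k^2>0$. Fix $X=x$, drop $x$ from the notation, and let $a_j:=\gamma-s_j\in[-1,1]$. The matrix $\Gamma$ is $\Phi$ with $a_j$ in place of $b$. The two determinants are $-D_k(a_j)$ and $-D_k(b)$, so both matrices are invertible, and
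\[
f=\frac{(a_j,\,u_k)^{\mathsf T}}{D_k(a_j)} .
\]
The Chebyshev polynomial of degree $N$ has roots $1-2u_k^2$. Evaluating it at $\cosh2t$ gives $\cosh(2Nt)=2^{2N-1}\prod_k(\sinh^2t+u_k^2)$. Taking logarithmic derivatives and setting $a=\tanh t$, we obtain the identity of \citet{KL}:
\begin{equation}\label{eq:rho}
\rho(a):=\frac1N\sum_{k=1}^N\frac a{D_k(a)}=\tanh(2N\artanh a).
\end{equation}
It extends to $a=\pm1$ by continuity. We also note that $|c|\le\frac12$, and that each integer $n\ge0$ equals $\lfloor N|a_j|\rfloor$ for at most two indices $j$.

\medskip\noindent
\textbf{Bias.} Write $c_j$ for the value of $c$ at $j$. By \eqref{eq:rho}, the value of the problem given $X=x$ is $\frac1N\sum_jc_j\rho(a_j)$. Set $\sgn0:=1$, and let $s_J$, with $0\le J\le N$, be the last grid point not exceeding $\gamma$. Then
\[
\frac1N\sum_{j=1}^Nc_j\sgn a_j=\frac{g(s_J)-g(s_0)}2-\frac{g(s_N)-g(s_J)}2=g(s_J)-h,
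\]
which is within $1/N$ of $g(\gamma)-h$. Also $|\sgn a-\rho(a)|\le1-\tanh(2N|a|)\le2\exp(-4N|a|)$. Replacing $\sgn$ by $\rho$ therefore changes the left side by at most $\frac2N\sum_{n\ge0}\exp(-4n)\le\frac3N$. Averaging over $X$ gives $|\mu_N-\mu|\le4/N$.

\medskip\noindent
\textbf{Weight.} The matrix $\Phi-\Gamma$ has norm $|\phi-\gamma|$, whose conditional second moment is at most $\frac14$. Since $D_k(a)\ge\max\{a^2,u_k^2\}$ for $|a|\le1$, the weight given $T$ is at most
\[
\Big(\frac14+\frac14\Big)|f|^2=\frac{a_j^2+u_k^2}{2D_k(a_j)^2}\le\frac1{D_k(a_j)} .
\]
By \eqref{eq:rho}, the average of $1/D_k(a)$ over $k$ is at most $1/|a|$. It is also at most its value at $a=0$, which is $\rho'(0)=2N$. Averaging over $j$ bounds the weight given $X=x$ by
\[
\frac2N\Big(2N+\sum_{n=1}^N\frac Nn\Big)\le6+2\ln N.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
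Assume \eqref{eq:norm} and run Algorithm~\ref{alg}. The Lipschitz condition, Assumption~3 and Lemma~\ref{lem:lip} give, respectively,
\begin{equation}\label{eq:three}
|h(X)-g(X,\gamma(X))|\le\tfrac12,\qquad\|g(X,\gamma(X))-\mu\|_{L^2}\le\tfrac12,\qquad|\mu-\mu_N|\le\tfrac\eps2\le\tfrac12 .
\end{equation}
Call round $r$ \emph{good} if $|m_r-\mu_N|\le2^{1-r}$. By \eqref{eq:three} and Chebyshev's inequality, each sample in round $0$ is within $2$ of $\mu_N$ with probability at least $3/4$.

Suppose round $r-1$ is good, and write $m=m_{r-1}$. By \eqref{eq:three}, $\E[(h(X)-m)^2]\le(\frac32+2)^2\le13$. Hence $\mathcal M(m)$ has weight at most $p(6+2\ln N+13)=1/400$. Its value is $p(\mu_N-m)$, so by Lemma~\ref{lem:ratio} each run in round $r$ satisfies
\[
|m+\widehat\nu/p-\mu_N|\le\tfrac14|\mu_N-m|+2^{-r}\le2^{1-r}
\]
with probability at least $3/4$.

By the median trick, round $r$ is the first one that is not good with probability at most $\delta2^{r-R-1}$. These probabilities sum to less than $\delta$. If every round is good, then $|m_R-\mu|\le2^{1-R}+\eps/2\le\eps$. The total cost is
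\[
O\Big(\sum_{r=0}^R\frac{n_r2^r}p\Big)
=O\Big(\frac{2^R}p\sum_{n\ge0}2^{-n}\Big(n+\log\frac1\delta\Big)\Big)
=O\Big(\frac1\eps\log\frac1\eps\log\frac1\delta\Big).
\]
Undoing the normalization replaces $\eps$ by $\eps/(2\sigma)$, which gives the stated bound.
\end{proof}

\end{document}
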